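\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-Euclidean Multidimensional Scaling with Near-Optimal STRESS\\ Through Diagonal-Preserving Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

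\begin{document}
\maketitle

\begin{abstract}
We give approximation algorithms for non-Euclidean multidimensional scaling, where dissimilarities on $n$ points are fitted by $k$-dimensional vectors and a symmetric bilinear form so as to minimize STRESS, the total squared error. The Neuc-MDS algorithms of Deng et al.\ optimize a lower bound on STRESS and can miss the optimum by a factor $\Omega(n)$. Our main result is a deterministic $(1+\eps)$-approximation of STRESS itself, in exactly $k$ dimensions and for any prescribed signature. Its running time is $2^{\poly(1/\eps)}$ times a polynomial in the input size, uniformly in $k$. We also strengthen the lower bound of Deng et al.\ to one within a factor $2+\sqrt2$ of the optimum, and attain it in polynomial time using $k+8$ dimensions. Thus eight extra coordinates suffice to match the best $k$-dimensional embedding, which is NP-hard to find.
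\end{abstract}

\section{Introduction}

Measured dissimilarities often violate the triangle inequality, and some are negative. They cannot be reproduced in a Euclidean space, but they can always be reproduced by an indefinite bilinear form in sufficiently many dimensions. This paper asks how well an efficient algorithm can fit them when the dimension is limited.

\textbf{Background on Neuc-MDS.} Classical multidimensional scaling (MDS) keeps the largest eigenvalues of the centered Gram matrix $B$. Sonthalia et al.~\cite{SVRG} split its STRESS into three terms and showed that more dimensions can make it worse. Deng, Gao, Lu, Luo, Sun and Xin~\cite{Neuc} posed the problem for general bilinear forms and proposed Neuc-MDS and Neuc-MDS$^+$, which also use negative eigenvalues. Their main theorem \cite[Theorem 6]{Neuc} covers embeddings built from $k$ rescaled eigenvectors of $B$. It writes STRESS as $\tilde C_1+\tilde C_2+\tilde C_3$ and minimizes the lower bound $\tilde C_1+\tilde C_2$.

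The term $\tilde C_3$ is left uncontrolled. It charges errors on the diagonal of the Gram matrix with a weight of order $n$, so it can dominate. We handle it by solving a convex program that contains all three terms, and then lowering the rank of the solution \emph{without changing its diagonal}.

\textbf{Our Contributions.} The guarantees hold for every input and compare with all embeddings, whether or not they come from eigenvectors of $B$.
\begin{itemize}[leftmargin=*]
\item We obtain STRESS at most $1+\eps$ times the optimum, with no extra dimension and for any prescribed signature (Theorem~\ref{thm:main}). For fixed $\eps$ the time is polynomial even when $k$ grows with $n$.
\item We give an efficiently computable lower bound that dominates the bound of \cite{Neuc} and is within a factor $2+\sqrt2$ of the optimum (Theorem~\ref{thm:bound}). The earlier bound and the earlier algorithms can each be off by a factor $\Omega(n)$ (Proposition~\ref{prop:gap}).
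\item We attain this lower bound in polynomial time with $k+8$ dimensions (Theorem~\ref{thm:eight}). The overhead is independent of $n$ and $k$, and there is no loss in STRESS.
\item We show that the exact problem is NP-hard and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:hard}).
\end{itemize}

\section{Related Work}

\textbf{Dimension Reduction with Indefinite Forms.} The closest work is \cite{Neuc}. Later papers prove a Johnson--Lindenstrauss lemma for indefinite forms~\cite{JL} and worst-case dimension bounds for entrywise relative error~\cite{MBV}. These results do not compare with the best embedding of a given input. We know of no earlier relative-error guarantee for STRESS with indefinite forms.

\textbf{Fitting Euclidean Distances.} For a positive definite form, our objective is known as squared stress. Qi and Yuan~\cite{QY} study it through Lagrangian duality. Criscitiello~\cite{Cr} shows that for exact distances from $\R^k$ it has no spurious local minima in dimension $2k+2$ or more. For unsquared distances, Anderson, Bakshi and Hopkins~\cite{ABH} give an additive approximation scheme. Fan~\cite{Fan} gives an approximation scheme for the number of violated distances. Both schemes are polynomial for fixed dimension.

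\textbf{Convex Relaxations of Rank.} Our relaxation is a two-sided version of the convex envelope of the Frobenius norm under a rank constraint, also called the spectral $k$-support norm \cite{MPS,ACO,GRG}. The envelope is due to those papers; our contribution is the rounding. Extreme-point arguments \cite{Pataki,LX} preserve $n$ linear constraints at the price of order $\sqrt n$ extra rank. Two further ideas are borrowed. We test a local optimum against Gaussian tangent directions, as in \cite{MMMO}, and we bound the depth of a search by an energy increment, as in \cite{FK}.

\section{Dimension Reduction with a Prescribed Signature}

Let $D\in\R^{n\times n}$ be symmetric with zero diagonal. Put $C=I-\frac1n\one\one^T$ and $B=-\frac12CDC$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the length of a vector. Eigenvalues $\lambda_a(\cdot)$ are listed in decreasing order. Let $\cS$ be the space of symmetric $G$ with $G\one=0$. Let $\cM_{p,q}$ be the set of symmetric matrices with at most $p$ positive and at most $q$ negative eigenvalues.

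The elements of $\cM_{p,q}$ are exactly the Gram matrices $G_{ij}=\Phi(x_i,x_j)$ of points in $\R^{p+q}$ under a form $\Phi$ of signature $(p,q)$. As in the algorithms of \cite{Neuc}, the reconstructed dissimilarities are
\[
\cD(G)_{ij}=\Phi(x_i-x_j,x_i-x_j)=G_{ii}+G_{jj}-2G_{ij},
\]
and STRESS is $\|\cD(G)-D\|^2$. We divide it by $4$ throughout.

\begin{definition}[Optimal STRESS]
Let $f(G)=\frac14\|\cD(G)-D\|^2$. Set $\OPT_{p,q}=\min_{G\in\cM_{p,q}}f(G)$ and $\OPT_k=\min_{p+q=k}\OPT_{p,q}$.
\end{definition}

The problem of \cite{Neuc} is to attain $\OPT_k$. A guarantee for all signatures transfers to $\OPT_k$ by trying the $k+1$ choices. In running times, $D$ is rational and ``polynomial'' refers to its encoding length. We assume exact real arithmetic, including elementary functions and eigendecompositions. Convex programs are only solved approximately, by the ellipsoid method~\cite{GLS}.

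\subsection{STRESS in Terms of the Gram Matrix}

Replacing $G$ by $CGC$ preserves $\cD(G)$ and membership in $\cM_{p,q}$, and $\cD(B)=D$. Put $Q(E)=\frac14\|\cD(E)\|^2$, so that $f(G)=Q(B-G)$. Expanding the square gives
\begin{equation}\label{eq:Q}
Q(E)=\|E\|^2+\phi(\diag E)\quad(E\in\cS),\qquad \phi(e)=\tfrac n2|e|^2+\tfrac12(\one^Te)^2 .
\end{equation}
This is the decomposition of \cite{SVRG,Neuc}, written without reference to eigenvectors. It shows that the minimum defining $\OPT_{p,q}$ is attained in $\cS$. For every symmetric $\Delta$ with zero diagonal, centered or not, we have $\cD(\Delta)=-2\Delta$. Therefore
\begin{equation}\label{eq:hollow}
f(G+\Delta)=\|Z-\Delta\|^2,\qquad\text{where } Z=\tfrac12(\cD(G)-D)\text{ and }\|Z\|^2=f(G).
\end{equation}
A change that preserves the diagonal thus avoids the weight $n$ in \eqref{eq:Q}.

\subsection{A Convex Relaxation}

For $x,\tau\ge0$ let $\psi_\tau(x)=\tau^2-(\tau-x)_+^2$. For $G\succeq0$ define
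\begin{equation}\label{eq:pen}
\pen_p(G)=\sup_{\tau\ge0}\Big[\sum_a\psi_\tau(\lambda_a(G))-p\tau^2\Big].
\end{equation}
The penalty is nonnegative and vanishes if $\rank G\le p$. For $p=0$ it is infinite unless $G=0$. If a symmetric $G$ has positive and negative parts $G_\pm\succeq0$, set $\pen_{p,q}(G)=\pen_p(G_+)+\pen_q(G_-)$. Our lower bounds are
\begin{equation}\label{eq:L}
L_{p,q}=\min_{G\in\cS}\big[f(G)+\pen_{p,q}(G)\big],\qquad L_k=\min_{p+q=k}L_{p,q}.
\end{equation}
The function $x^2+\psi_\tau(x)=2\tau x+(x-\tau)_+^2$ is convex and nondecreasing for $x\ge0$. Hence $\|G\|^2+\pen_{p,q}(G)$ is a supremum of convex trace functions. By \eqref{eq:Q}, the program defining $L_{p,q}$ is convex.

\section{Theoretical Results for the Relaxation}

\subsection{Error Analysis}

In our normalization, the optimized lower bound of \cite[Theorem 6]{Neuc} is
\[
\ell_k=\min_{|W|=k}\Big[\sum_{a\notin W}\lambda_a(B)^2+\frac1{k+1}\Big(\sum_{a\notin W}\lambda_a(B)\Big)^2\Big].
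\]
That theorem shows that $\ell_k$ is the minimum of $|\lambda(B)-\tilde\lambda|^2+(\one^T(\lambda(B)-\tilde\lambda))^2$ over vectors $\tilde\lambda$ with at most $k$ nonzero entries. The next two statements are proved in Appendix~\ref{app:error}.

\begin{proposition}\label{prop:gap}
For $n\ge4$ there is an input with $\ell_1\le6$ and $\OPT_1\ge n$. For $n\ge2s$ there is an input with $\OPT_1\le16s^2$ on which Neuc-MDS and Neuc-MDS$^+$ have $f\ge n$ in every dimension $k<s$.
\end{proposition}

\begin{theorem}\label{thm:bound}
For every $D$, every $k\le n$ and all $p,q\ge0$,
\[
\ell_k\le L_k\qquad\text{and}\qquad L_{p,q}\le\OPT_{p,q}\le(2+\sqrt2)\,L_{p,q}.
\]
A matrix $G\in\cM_{p,q}$ with $f(G)\le3.5\,L_{p,q}$ can be found in deterministic polynomial time.
\end{theorem}

\subsection{An Algorithm That Attains the Lower Bound}

\begin{theorem}\label{thm:eight}
Given $D,p,q$, a deterministic polynomial-time algorithm finds $G\in\cM_{p+4,q+4}$ with $f(G)\le L_{p,q}$. In particular, one can find in polynomial time an embedding in $k+8$ dimensions whose STRESS is at most that of every embedding in $k$ dimensions.
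\end{theorem}

The algorithm has three steps.
\begin{enumerate}
\item Solve \eqref{eq:L} for the signature $(p+4,q+4)$. Write the positive and the negative part of the solution each as $H+\tau P$, where $0\preceq P\preceq I$ has integer trace $r$ (Lemma~\ref{lem:level}).
\item Replace $P$ by a rank-$r$ projection $\Pi$ inside its range, locally minimizing the relative entropy between the diagonals of $\Pi$ and $P$ (Lemma~\ref{lem:entropy}).
\item Rescale the rows of a factor of $\Pi$ to restore the diagonal of $P$ (Lemma~\ref{lem:scale}).
\end{enumerate}
The key fact is that step 2 achieves $\sum_i(\sqrt{\Pi_{ii}}-\sqrt{P_{ii}})^2\le0.501$, whatever $n$ and $r$ are. The whole rounding then costs at most $3.95(\tau_+^2+\tau_-^2)$, while the extra dimensions save at least $4(\tau_+^2+\tau_-^2)$. The proof is in Appendix~\ref{app:eight}.

\section{Beyond a Constant Factor in the Target Dimension}

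We now allow no extra dimension and state our main result.

\begin{theorem}\label{thm:main}
Given $D$, integers $p,q\ge0$ and $\eps\in(0,1)$, a deterministic algorithm finds $G\in\cM_{p,q}$ with
\[
f(G)\le(1+\eps)\,\OPT_{p,q}.
\]
Its running time is $2^{\poly(1/\eps)}$ times a polynomial in the input size, and neither polynomial depends on $p$ or $q$.
\end{theorem}

The case $q=0$ is Euclidean squared stress with the dimension part of the input. The algorithm cannot afford to guess a $k$-dimensional object. It guesses how an optimal solution differs from the relaxed one on the $\poly(1/\eps)$ eigenvectors nearest to the rank cutoff, adds the guess as a constraint, and solves again. After $\poly(1/\eps)$ rounds the two solutions nearly agree there. The remaining directions that matter in the optimal solution can then be imitated by random signs. The proof is in Appendix~\ref{app:main}.

The dependence on $1/\eps$ cannot be made polynomial, and Theorem~\ref{thm:eight} needs some extra dimension, unless $\mathrm P=\mathrm{NP}$ (Appendix~\ref{app:hard}).

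\begin{proposition}\label{prop:hard}
Computing $\OPT_1$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, it cannot be approximated within $1+\eps$ in time polynomial in the input size and $1/\eps$.
\end{proposition}

\section{Discussion and Conclusion}

STRESS with bilinear forms can be approximated arbitrarily well in every dimension, and its optimum can be matched with eight more coordinates. We do not know the least number that can replace eight. The polynomial in the exponent of Theorem~\ref{thm:main} has very high degree, so that theorem determines the approximability of the problem without giving a practical method. The algorithms of Theorems~\ref{thm:bound} and~\ref{thm:eight} are much simpler, but we have not tested them on data.

\appendix

\section{The Penalty and the Rounding Lemmas}

We use the Hoffman--Wielandt inequality $\|A-G\|\ge|\lambda(A)-\lambda(G)|$ for symmetric matrices. Equality holds exactly when they have a common ordered eigenbasis. Consequently the points of $\cM_{p,q}$ nearest to $A$ are those obtained from an eigendecomposition of $A$ by keeping the $p$ largest positive and the $q$ most negative eigenvalues, or all of them if there are fewer. Let $\delta_{p,q}(A)$ be the squared distance from $A$ to $\cM_{p,q}$.

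\begin{lemma}\label{lem:level}
Let $G\succeq0$ have eigenvalues $\lambda_a$ and rank greater than $p\ge1$. There is a unique $\tau>0$, the \emph{level} of $G$, with $\sum_a\min(\lambda_a,\tau)=p\tau$.
\begin{enumerate}[label=(\roman*)]
\item Write $G=H+\tau P$, where $H$ is the spectral part with $\lambda_a\ge\tau$. The nonzero eigenvalues of $P$ lie in $(0,1)$, its trace is $r=p-\rank H\ge1$, and $\pen_p(G)=\tau^2(r-\|P\|^2)$.
\item Let $\Sigma$ be the spectral part with indices $a>p$, let $t=\tr\Sigma$, and let $\beta_a=(\tau-\lambda_a)_+$ for $a\le p$. Then
\[
\sum_{a\le p}\beta_a=t,\qquad \sum_{a\le p}(2\lambda_a\beta_a+\beta_a^2)=\pen_p(G)+\|\Sigma\|^2,\qquad \|\Sigma\|^2\le\tau t\le\pen_p(G).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:pen} has derivative $2\tau(\sum_a\min(\lambda_a/\tau,1)-p)$. The sum equals $\rank G$ for small $\tau$ and then decreases strictly to $0$. So the level exists, is unique, and attains the supremum. Substituting it gives $\pen_p(G)=\sum_a\lambda_a(\tau-\lambda_a)_+$, and (i) follows.

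For (ii), the defining equation forces $\lambda_{p+1}<\tau$ and $\sum\beta_a=t$. Hence $\pen_p(G)=\sum_{a\le p}\lambda_a\beta_a+\tau t-\|\Sigma\|^2$. Now use $\beta_a(\lambda_a+\beta_a)=\tau\beta_a$ and $\|\Sigma\|^2\le\lambda_{p+1}t\le\sum_{a\le p}\lambda_a\beta_a$.
\end{proof}

\begin{lemma}\label{lem:mix}
If $\pen_{p,q}(G)<\infty$, there is a random $\hat G\in\cM_{p,q}$ with $\E\hat G=G$ that always satisfies $\tr\hat G=\tr G$ and $\|\hat G\|^2=\|G\|^2+\pen_{p,q}(G)$. For $A\in\cS$,
\[
\min_{G\in\cS}\big[\|A-G\|^2+\pen_{p,q}(G)\big]=\delta_{p,q}(A).
\]
\end{lemma}

\begin{proof}
A vector in $[0,1]^d$ with integer sum $r$ is an average of $0/1$ vectors with sum $r$. So the matrix $P$ of Lemma~\ref{lem:level} is an average of rank-$r$ projections $\Pi$ inside its range. Replace $H+\tau P$ by $H+\tau\Pi$ in each of $G_\pm$ whose rank is too large. This gives $\hat G$. The bracket equals $\E\|A-\hat G\|^2\ge\delta_{p,q}(A)$, with equality at a truncated eigendecomposition of $A$.
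\end{proof}

If $B\in\cM_{p,q}$, all our algorithms return $B$. Otherwise $L_{p,q}\ge\delta_{p,q}(B)$ is at least the square of a nonzero eigenvalue of a rational matrix, so it is at least $2^{-\poly}$. The ellipsoid method therefore solves \eqref{eq:L} to exponentially small relative error in polynomial time. Subgradients come from the maximizing $\tau$ in \eqref{eq:pen}, and if $p$ or $q$ is zero one optimizes over a semidefinite cone.

The next lemma adds a prescribed diagonal to a matrix without raising its rank.

\begin{lemma}\label{lem:noise}
Let $A,\Sigma\succeq0$ with $\rank A\le p$, and let $\beta\in\R_{\ge0}^p$ have sum $\tr\Sigma$. There is a random $G\succeq0$ of rank at most $p$ with $\diag G=\diag(A+\Sigma)$ and
\[
\E G=A+\Diag(\diag\Sigma),\qquad \E\|G-\E G\|^2\le\sum_{a\le p}\big(2\lambda_a(A)\beta_a+\beta_a^2\big).
\]
Given $Z$, an outcome with $\|G-Z\|^2\le\E\|G-Z\|^2$ can be found in polynomial time.
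\end{lemma}

\begin{proof}
Assume $\Sigma\neq0$. Write $A=XX^T$, where $X$ has rows $x_i\in\R^p$ and $X^TX=\Diag(\lambda_1(A),\dots,\lambda_p(A))$. Independently for each $i$, pick a coordinate $a$ with probability $\beta_a/\tr\Sigma$. Replace $x_{ia}$ by $\pm(x_{ia}^2+\Sigma_{ii})^{1/2}$, with the sign biased so that the mean is $x_{ia}$. The new row $y_i$ has squared length $A_{ii}+\Sigma_{ii}$, mean $x_i$, and covariance $K_i=\Sigma_{ii}\Diag(\beta)/\tr\Sigma$.

Put $G_{ij}=y_i^Ty_j$. The diagonal is deterministic. For $i\ne j$ the mean is $A_{ij}$ and the variance is $x_i^TK_jx_i+x_j^TK_ix_j+\ip{K_i}{K_j}$. Summing this nonnegative expression over all $i,j$ gives the bound. Each row has at most $2p$ values and each entry of $G$ depends on at most two rows, so the method of conditional expectations applies.
\end{proof}

For $T,P\succeq0$ let $h(T,P)=\sum_i(\sqrt{T_{ii}}-\sqrt{P_{ii}})^2$.

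\begin{lemma}\label{lem:scale}
Let $T,P\succeq0$, $\rank T\le r$, $r\ge1$, and $h=h(T,P)$. One can compute $T'\succeq0$ of rank at most $r$ with $\diag T'=\diag P$ and $\|T'-T\|\le2\sqrt{\lambda_1(T)h}+h$. If $T$ is a projection of rank $r$, then $b=\ip{I-T}{T'}$ satisfies
\[
0\le b\le h,\qquad \|T'-T\|^2+2b\le(2\sqrt h+h)^2 .
\]
\end{lemma}

\begin{proof}
Write $T=XX^T$ with $X\in\R^{n\times r}$. Rescale row $i$ to length $\sqrt{P_{ii}}$, choosing any direction for a zero row. This gives $Y=X+\Delta$ with $\|\Delta\|^2=h$. Set $T'=YY^T$. The first bound follows by expanding.

In the projection case $X^TX=I$, $b=\|(I-T)\Delta\|^2$ and $\|X^T\Delta\|^2=h-b$. Hence
\[
\|T'-T\|^2+2b=\|Y^TY-I\|^2+4b\le(2\sqrt{h-b}+h)^2+4b\le(2\sqrt h+h)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $0\preceq P\preceq I$ have integer trace $r$, and let $V$ be symmetric. In time $\poly(n,\|V\|)$ one can find a rank-$r$ orthogonal projection $\Pi$, with range inside that of $P$, such that
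\[
4h(\Pi,P)+\ip{V}{\Pi-P}\le2.001 .
\]
\end{lemma}

\begin{proof}
Fix small $\mu,\nu>0$. Write $\pi_i=\Pi_{ii}+\mu$ and $p_i=P_{ii}+\mu$. On the admissible projections consider
\[
\Psi(\Pi)=\sum_i\pi_i\log(\pi_i/p_i)+\ip V\Pi,\qquad\text{and put}\quad \Gamma=\Diag(\log(\pi_i/p_i))+V.
\]
Let $\Pi'$ be the projection onto the range of $P$, minus $\Pi$. For $Z=\Pi'Z\Pi$, the curve $e^{t(Z-Z^T)}\Pi e^{-t(Z-Z^T)}$ is admissible. At $t=0$ its first two derivatives are $Z+Z^T$ and $2(ZZ^T-Z^TZ)$. Since the trace is constant, the derivatives of $\Psi$ are
\[
\dot\Psi=2\ip\Gamma Z,\qquad \ddot\Psi=2\ip{\Gamma}{ZZ^T-Z^TZ}+4\sum_iZ_{ii}^2/\pi_i .
\]

We first find $\Pi$ with $|\dot\Psi|\le\nu\|Z\|$ and $\ddot\Psi\ge-\nu\|Z\|^2$ for all such $Z$. For $\|Z\|=1$, the second and third derivatives of $\Psi$ along the curve are bounded by some $K=\poly(n,\|V\|,1/\mu)$. If a condition fails, linear algebra finds a violating unit $Z$, and one of the steps $t=\pm\nu/K$ lowers $\Psi$ by at least $\nu^3/(3K^2)$. As $|\Psi|$ is polynomially bounded, this process stops in polynomial time.

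At the final point put $\alpha=\Pi'P\Pi'$ and $\beta=\Pi(I-P)\Pi$. Both are positive semidefinite with trace $s=r-\ip P\Pi$, and $\beta\preceq\Pi$. Take $Z=\alpha^{1/2}\Omega\beta^{1/2}$, where $\Omega$ has independent standard Gaussian entries. Then
\[
\E ZZ^T=s\alpha,\qquad \E Z^TZ=s\beta,\qquad \E Z_{ii}^2=\alpha_{ii}\beta_{ii}\le\alpha_{ii}\pi_i .
\]
Averaging the second-order condition gives $2s\ip\Gamma{\alpha-\beta}+4s\ge-\nu s^2$. Thus $\ip\Gamma{\beta-\alpha}\le2+\nu n/2$, which also holds if $s=0$. We have $\Pi-P=\beta-\alpha-\Pi'P\Pi-\Pi P\Pi'$. The first-order condition for $Z=\Pi'P\Pi$ now yields
\[
\sum_i(\pi_i-p_i)\log(\pi_i/p_i)+\ip V{\Pi-P}=\ip\Gamma{\Pi-P}\le2+2\nu n .
\]
Cauchy--Schwarz applied to $\int_y^xu^{-1/2}du$ shows that $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. Removing $\mu$ changes each $(\sqrt{\pi_i}-\sqrt{p_i})^2$ by at most $2\sqrt\mu$. It suffices to choose $2\nu n+8n\sqrt\mu\le0.001$.
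\end{proof}

\section{Proofs of the Error Analysis}\label{app:error}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We specify $B\in\cS$ and take $D=\cD(B)$. Let $v_j=e_{2j-1}-e_{2j}$.

For $B=v_1v_1^T-v_2v_2^T$ the nonzero eigenvalues are $\pm2$, so $\ell_1\le6$. The diagonal of a symmetric rank-one matrix has only one sign. It therefore misses two diagonal entries of $B$ by at least $1$, and \eqref{eq:Q} gives $\OPT_1\ge n$.

Next let $w_j=\sqrt{1+j/s}\,v_j$, $B=\sum_{j\le s}w_jw_j^T$ and $x=\sum_{j\le s}w_j$. Then $xx^T$ agrees with $B$ on its diagonal blocks, so $f(xx^T)\le|x|^4\le16s^2$. Since $B\succeq0$, both Neuc-MDS algorithms select the $k$ largest eigenvalues. For $k<s$ their Gram matrices vanish on the support of $w_1$, so $f\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The penalty vanishes on $\cM_{p,q}$, so $L_{p,q}\le\OPT_{p,q}$. Let $\bar G\in\cS$ have finite penalty $w=\pen_{p,q}(\bar G)$. Apply Lemma~\ref{lem:mix} to it. Since $\phi(e)\ge(\one^Te)^2$, the Hoffman--Wielandt inequality gives, for $p+q=k$,
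\[
f(\bar G)+w\ge\E\big[\|B-\hat G\|^2+(\tr(B-\hat G))^2\big]\ge\ell_k .
\]

For the upper bound, apply Lemma~\ref{lem:noise} independently to $\bar G_+$ and $\bar G_-$. Use $\Sigma_\pm$ and $\beta$ from Lemma~\ref{lem:level}(ii), and $A=\bar G_\pm-\Sigma_\pm$. A part whose rank is already small enough is left alone, with $\Sigma_\pm=0$. The difference $G$ of the two results lies in $\cM_{p,q}$ and has the diagonal of $\bar G$.

The matrix $\bar G-\E G$ is the off-diagonal part of $\Sigma_+-\Sigma_-$. Its squared norm is thus at most $\|\Sigma_+\|^2+\|\Sigma_-\|^2\le w$. Also $\E\|G-\E G\|^2\le2w$. By \eqref{eq:hollow},
\[
\E f(G)\le\big(\sqrt{f(\bar G)}+\sqrt w\big)^2+2w\le(2+\sqrt2)\big(f(\bar G)+w\big),
\]
because $2+\sqrt2$ is the largest eigenvalue of $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. Taking $\bar G$ optimal proves the inequality. The algorithm takes $\bar G$ within a factor $1.01$ of optimal and uses conditional expectations.
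\end{proof}

\section{Proof of Theorem~\ref{thm:eight}}\label{app:eight}

Put $p'=p+4$, $q'=q+4$ and $\pen'=\pen_{p',q'}$. We use the following observation twice.
\begin{itemize}
\item[$(*)$] Suppose two functions on $\cS$ differ by a constant plus $O(\|G-\bar G\|^2)$. If $\bar G$ minimizes the first and the second is convex, then $\bar G$ minimizes the second.
\end{itemize}
Indeed, otherwise the second function, and hence the first, would decrease at a linear rate along a segment from $\bar G$.

\textbf{Reduction to the Frobenius norm.} Suppose for now that $\bar G$ minimizes $f+\pen'$ exactly. Let $A=\bar G-\frac12\nabla f(\bar G)$. Since $f(G)=f(CGC)$, we have $A\in\cS$. For a constant $c$ and all symmetric $G$,
\begin{equation}\label{eq:tangent}
f(G)=c+\|A-G\|^2+\big[Q(G-\bar G)-\|G-\bar G\|^2\big].
\end{equation}
The bracket is nonnegative on $\cS$, and it is zero whenever $\diag G=\diag\bar G$. Taking $G=B$ shows that $c\le0$.

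Let $\tau_+=\lambda_{p'}(A_+)$ and $\tau_-=\lambda_{q'}(A_-)$, where an eigenvalue with index above $n$ is zero. Put $\sigma=\tau_+^2+\tau_-^2$. Lemma~\ref{lem:mix} and \eqref{eq:tangent} give
\begin{equation}\label{eq:gain}
L_{p,q}\ge c+\delta_{p,q}(A)\ge c+\delta_{p',q'}(A)+4\sigma .
\end{equation}
By $(*)$ and Lemma~\ref{lem:mix}, we also have $\|A-\bar G\|^2+\pen'(\bar G)=\delta_{p',q'}(A)$.

\textbf{Every choice of projections is optimal.} Write $\bar G_\pm=H_\pm+\bar\tau_\pm P_\pm$ and $r_\pm=\tr P_\pm$ as in Lemma~\ref{lem:level}(i). If a part already has small enough rank, take $H_\pm=\bar G_\pm$, $P_\pm=0$ and $\bar\tau_\pm=\tau_\pm$. For rank-$r_\pm$ projections $\Pi_\pm$ inside the ranges of $P_\pm$, set
\[
G_0=H_++\bar\tau_+\Pi_+-H_--\bar\tau_-\Pi_-\in\cM_{p',q'} .
\]
Then $\|A-G_0\|^2=\|A\|^2-2\ip A{G_0}+\|\bar G\|^2+\pen'(\bar G)$. The right side is affine in $(\Pi_+,\Pi_-)$, so it is at least $\delta_{p',q'}(A)$ on the convex hull of these pairs. It equals $\delta_{p',q'}(A)$ at $(P_+,P_-)$. This is a relative interior point of the hull, because the nonzero eigenvalues of $P_\pm$ lie in $(0,1)$. The affine function is therefore constant on the hull.

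Hence every such $G_0$ is a point of $\cM_{p',q'}$ nearest to $A$, and so a truncated eigendecomposition of $A$. If $P_+\ne0$, the $p'$-th eigenvalue of $G_0$ is $\bar\tau_+$, so $\bar\tau_+=\tau_+$. Likewise $\bar\tau_-=\tau_-$. The residual $R=A-G_0$ satisfies
\[
\|R\|^2=\delta_{p',q'}(A),\qquad R\Pi_\pm=0,\qquad -\tau_-I\preceq R\preceq\tau_+I .
\]
As $\Pi_+\Pi_-=0$, it follows that
\begin{equation}\label{eq:order}
\tau_-\Pi_--R\preceq\tau_-(I-\Pi_+),\qquad \tau_+\Pi_++R\preceq\tau_+(I-\Pi_-).
\end{equation}

\textbf{Restoring the diagonal.} Choose $\Pi_\pm$ by Lemma~\ref{lem:entropy} with $V=0$, so that $h(\Pi_\pm,P_\pm)\le0.501$. Lemma~\ref{lem:scale} gives $K_\pm\succeq0$ of rank at most $r_\pm$ with the diagonal of $P_\pm$; take $K_\pm=0$ if $P_\pm=0$. The numbers $a_\pm=\|K_\pm-\Pi_\pm\|^2$ and $b_\pm=\ip{I-\Pi_\pm}{K_\pm}$ satisfy $a_\pm+2b_\pm\le3.68$ and $b_\pm\le0.501$. We output
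\[
G=H_++\tau_+K_+-H_--\tau_-K_- .
\]
It lies in $\cM_{p',q'}$ and has the diagonal of $\bar G$. Expand $A-G=R-\tau_+(K_+-\Pi_+)+\tau_-(K_--\Pi_-)$, drop the nonpositive term $-2\tau_+\tau_-\ip{K_+}{K_-}$, and use \eqref{eq:order}:
\begin{align*}
\|A-G\|^2-\|R\|^2
&\le\tau_+^2a_++\tau_-^2a_-+2\tau_+\ip{K_+}{\tau_-\Pi_--R}+2\tau_-\ip{K_-}{\tau_+\Pi_++R}\\
&\le\tau_+^2a_++\tau_-^2a_-+2\tau_+\tau_-(b_++b_-)\\
&\le\tau_+^2(a_++2b_++b_-/2)+\tau_-^2(a_-+2b_-+b_+/2)\le3.95\,\sigma .
\end{align*}
The third line uses $2xy\le2x^2+y^2/2$. By \eqref{eq:tangent}, $f(G)\le c+\|R\|^2+3.95\sigma$. This is at most $L_{p,q}-\sigma/20$ by \eqref{eq:gain}. It is also at most $(n+4)\sigma$, since $c\le0$. Therefore
\begin{equation}\label{eq:slack}
\Big(1+\frac1{20(n+4)}\Big)f(G)\le L_{p,q}.
\end{equation}

\textbf{Finite accuracy.} We turn an approximate minimizer into an exact minimizer for a nearby input. Let $G_1$ minimize $f+\pen'$ up to additive error $\gamma$, and put $\kappa=n+2$. Let $\bar G\in\cS$ minimize
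\[
\ip{\nabla f(G_1)}{G}+\kappa\|G-G_1\|^2+\pen'(G).
\]
This minimizer is explicit. In $G_1-\nabla f(G_1)/(2\kappa)$, replace each positive eigenvalue $a$ by $x(a)=\min\{a,(\kappa a-\tau)_+/(\kappa-1)\}$. Here $\tau=0$ if there are at most $p'$ such eigenvalues. Otherwise $\tau>0$ solves the piecewise linear equation $\sum\min(x(a),\tau)=p'\tau$. Treat the negative eigenvalues in the same way. The value $x(a)$ minimizes $\kappa(x-a)^2+\psi_\tau(x)$, and $\tau$ attains the supremum in \eqref{eq:pen}. So we have a saddle point, and hence a minimizer.

Since $Q(E)\le(n+1)\|E\|^2$ on $\cS$, the step from $G_1$ to $\bar G$ lowers $f+\pen'$ by at least $\|\bar G-G_1\|^2$. Thus $\|\bar G-G_1\|^2\le\gamma$. The matrix $V=\nabla f(G_1)+2\kappa(\bar G-G_1)-\nabla f(\bar G)\in\cS$ has norm $O(n\sqrt\gamma)$. By $(*)$, $\bar G$ minimizes $f+\ip V\cdot+\pen'$.

Up to a constant, $f+\ip V\cdot$ is the objective of an input $\tilde D$ with $\|\tilde D-D\|\le\poly(n)\sqrt\gamma$. Rounding for $\tilde D$ gives \eqref{eq:slack} for $\tilde D$. On returning to $D$, both $\sqrt{f(G)}$ and $\sqrt{L_{p,q}}$ change by at most $\|\tilde D-D\|/2$. As $L_{p,q}\ge2^{-\poly}$, the slack in \eqref{eq:slack} absorbs this change for a suitable $\gamma=2^{-\poly}$. \qed

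\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to obtain the factor $1+O(\eps)$ when $1/\eps$ is a sufficiently large integer and $p,q\le n$. All implied constants are absolute. Set
\[
\Lambda=\eps^{-4},\quad m=\eps^{-6},\quad b=\eps^{-19},\quad N=\eps^{-66},\quad \gamma=\eps^{36},\quad \xi=\eps^{44},\quad \eta=\xi/(2N).
\]
For $\bar G\succeq0$ with eigenpairs $(\lambda_a,u_a)$ and an index set $J$, write $\Pi_J=\sum_{a\in J}u_au_a^T$ and $\bar G_J=\bar G\Pi_J$. Let
\[
W=\{1,\dots,p+m\},\qquad M=\{a\in W:a>p-N\}.
\]
To make these indices exist, we append $m$ zero rows and columns to all matrices when taking eigenvectors and rounding. A positive semidefinite output with the diagonal of $\bar G$ vanishes on the appended rows.

\subsection{Rounding Against an Unknown Solution}

\begin{proposition}\label{prop:round}
Let $\bar G,G^*\succeq0$ with $\rank G^*\le p$ and $p\ge1$. Suppose $E=G^*-\bar G$ satisfies $\|E\|\le1$ and
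\begin{enumerate}[label=(\alph*)]
\item $\pen_p(\bar G)\le\|E\|^2+\xi$;
\item $\|\Pi_ME\Pi_M\|\le\xi$;
\item if $p>m$ and $\lambda_{p-m}\ge\eps^2/2$, then $\ip{I-\Pi_W}E\ge-\xi$.
\end{enumerate}
Given $\bar G$ and a symmetric $Z$ with $\|Z\|\le2$, but not $G^*$, one can find in time $2^{\poly(1/\eps)}\poly(n)$ a matrix $G\succeq0$ of rank at most $p$ with $\diag G=\diag\bar G$ and
\[
\|G-\bar G-Z\|^2\le\|Z\|^2+\|E\|^2+O(\eps).
\]
\end{proposition}

\begin{proof}
If $\rank\bar G\le p$, return $\bar G$. Otherwise take $\tau,H,P,r,t$ from Lemma~\ref{lem:level}. The following three cases depend only on $\bar G$.

\medskip\noindent\textbf{Case 1: $\tau\le\eps^2$.} Apply Lemma~\ref{lem:entropy} with $V=-2\eps^{-1}(\tau^2P+\tau Z)$, and let $h=h(\Pi,P)$. By Lemma~\ref{lem:level}(i),
\[
0\le\|\tau(\Pi-P)-Z\|^2=\|Z\|^2+\pen_p(\bar G)+\eps\ip V{\Pi-P}\le\|Z\|^2+\pen_p(\bar G)+3\eps-4\eps h .
\]
In particular $h=O(1/\eps)$. Lemma~\ref{lem:scale} turns $\Pi$ into a matrix $T'$ with the diagonal of $P$ and $\tau\|T'-\Pi\|=O(\eps)$. By (a), $G=H+\tau T'$ is as required.

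In the other two cases $\tau>\eps^2$, so Lemma~\ref{lem:level}(ii) and (a) give $t\le2\eps^{-2}$.

\medskip\noindent\textbf{Case 2: $\tau>\eps^2$, and either $p\le N$ or $\lambda_{p-N}\ge\Lambda$.} Choose a unit vector $v$ in the span of $u_1,\dots,u_{p+1}$ with $G^*v=0$. Then $\bar Gv=-Ev$, so the component of $v$ on the indices $a\le p-N$ has length at most $1/\Lambda$. By (b),
\[
\lambda_{p+1}\le v^T\bar Gv=-v^TEv\le\xi+3/\Lambda .
\]
The tail $\Sigma$ of Lemma~\ref{lem:level}(ii) thus has $\|\Sigma\|^2\le\lambda_{p+1}t=O(\eps^2)$. Apply Lemma~\ref{lem:noise} with $A=\bar G-\Sigma$ and the vector $\beta$ of Lemma~\ref{lem:level}(ii). It yields
\[
\|G-\bar G-Z\|^2\le(\|Z\|+\|\Sigma\|)^2+\pen_p(\bar G)+\|\Sigma\|^2,
\]
which suffices by (a).

\medskip\noindent\textbf{Case 3: $\tau>\eps^2$, $p>N$ and $\lambda_{p-N}<\Lambda$.} We have $\lambda_{p-m}\ge\eps^2/2$, since otherwise $t=\sum_{a\le p}(\tau-\lambda_a)_+\ge m\eps^2/2>2\eps^{-2}$. So (c) applies. In this case put $\bar A=\bar G_W$ and $\Sigma=\bar G-\bar A$. Then $\tr\Sigma\le t$ and $\|\Sigma\|^2\le t^2/m\le4\eps^2$.

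\emph{Step 1: the cost of the tail.} Write $G^*=XX^T$ with $p$ columns, and let $X_1=\Pi_WX$ and $X_2=X-X_1$. Rotate the columns so that $X_1^TX_1=\Diag(\alpha_1,\dots,\alpha_p)$ in decreasing order. The $\alpha_a$ are the top eigenvalues of $A^*=X_1X_1^T$. Let $\beta=\diag(X_2^TX_2)$. Then
\[
\|E\|^2=\|A^*-\bar A\|^2+2\sum_a\alpha_a\beta_a+\|X_2X_2^T-\Sigma\|^2
\]
and $|\beta|\le\|X_2X_2^T-\Sigma\|+2\eps$. Therefore
\begin{equation}\label{eq:budget}
\|A^*-\bar A\|^2+\sum_{a\le p}(2\alpha_a\beta_a+\beta_a^2)\le\|E\|^2+O(\eps).
\end{equation}

We modify $\beta$, keeping \eqref{eq:budget}, so that it has sum $\tr\Sigma$ and is supported on $(p-m,p]$. Scale it down if its sum exceeds $\tr\Sigma$. Then spread the mass of the coordinates $a\le p-m$ evenly over the last $m$ coordinates. This does not increase $\sum\alpha_a\beta_a$, and it adds at most $3t^2/m=O(\eps^2)$ to $|\beta|^2$. By (c), the sum falls short of $\tr\Sigma$ by at most $\xi$. Add the deficit to $\beta_p$. As $\alpha_p\le\Lambda+1$, this costs $O((\Lambda+t)\xi)$.

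\emph{Step 2: a small template.} The range $(p-N,p-m]$ contains $\Lambda/\gamma$ disjoint intervals of $2mb$ indices, and its eigenvalues lie in $[\eps^2/2,\Lambda)$. So on one such interval $J$ the eigenvalues differ by at most $\gamma$. Let $\lambda$ be the smallest of them. Split $W=J_0\cup J\cup J_1$, where $J_0$ precedes $J$ and $J_1$ follows it. Note that $J_1\subseteq M$.

In this step we work in the range of $\Pi_W$. Let $S$ multiply $u_a$ by $\sqrt{\lambda/\lambda_a}\le1$ for $a\in J_0\cup J$, and fix $u_a$ for $a\in J_1$. Then $S\bar AS=\lambda\Pi_{J_0\cup J}+\bar G_{J_1}$. Since $S$ is a contraction, $A'=SA^*S$ satisfies
\[
\|A'-S\bar AS\|\le\|A^*-\bar A\|,\qquad \rank A'\le p,\qquad \lambda_a(A')\le\alpha_a\quad(a\le p).
\]
Take eigenvectors for the $2m$ smallest eigenvalues of $A'$. Choose a $2m$-dimensional subspace of the range of $\Pi_{J_0\cup J}$ that contains their projections onto this range. Compress $A'$ to the sum of this subspace and the range of $\Pi_{J_1}$, using the vectors $u_a$ as the basis of the latter. We obtain a matrix $\Theta\succeq0$ of order $d=2m+|J_1|$ whose spectrum contains those $2m$ eigenvalues. In particular $\rank\Theta\le d-m$, and $\lambda_1(\Theta)\le\Lambda+1$.

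Round a $d\times(d-m)$ factor of $\Theta$ to a grid of mesh $\eps^{O(1)}$, changing $\Theta$ by at most $\xi$. Now $\Theta$ belongs to an explicit list of $2^{\poly(1/\eps)}$ positive semidefinite matrices of rank at most $d-m$. Write
\[
\Xi=\Theta-\big(\lambda I_{2m}\oplus\Diag(\lambda_a)_{a\in J_1}\big)=\begin{pmatrix}\Xi_{11}&\Xi_{12}\\ \Xi_{12}^T&\Xi_{22}\end{pmatrix}.
\]
Then $\|\Xi\|\le\|A^*-\bar A\|+\xi\le2$, and $\|\Xi_{22}\|\le2\xi$ by (b).

\emph{Step 3: placing the template at random.} Split $J$ into $2m$ groups of size $b$. Let $z_j=b^{-1/2}\sum\pm u_a$, summed over group $j$ with independent uniform signs. Let $U$ have the orthonormal columns $z_1,\dots,z_{2m}$ and $u_a$ for $a\in J_1$. Define $\bar T=\bar G_{J\cup J_1}$, $T_0=\lambda\Pi_J+\bar G_{J_1}$ and
\[
T=T_0+U\Xi U^T=U\Theta U^T+\lambda\Big(\Pi_J-\sum_jz_jz_j^T\Big).
\]
The last two terms are positive semidefinite and act on orthogonal subspaces. Hence $T\succeq0$ and $\rank T\le|J|+|J_1|-m=p-|J_0|$. On the range of $\Pi_W$, the spectrum of $\bar G_{J_0}+T$ contains that of $\Theta$. Comparing the $2m$ smallest eigenvalues gives
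\begin{equation}\label{eq:eigs}
\lambda_a(\bar G_{J_0}+T)\le\alpha_a+\xi\qquad(p-m<a\le p).
\end{equation}
Also $\bar T-T_0\succeq0$ has trace at most $2mb\gamma=2\eps^{11}$.

We next bound $h(T,\bar T)$. Write row $i$ of $U$ as $(x_i,v_i)$ with $x_i\in\R^{2m}$, and let $\pi_i=(\Pi_J)_{ii}$. Then
\[
\E|x_i|^2=\pi_i/b,\quad \E|x_i|^4\le3\pi_i^2/b^2,\quad \sum_i\pi_i=2mb,\quad \sum_iv_iv_i^T=I,\quad \bar T_{ii}\ge\lambda\pi_i .
\]
Split $T_{ii}-\bar T_{ii}=g_i+g_i'$, where
\[
g_i=x_i^T\Xi_{11}x_i+2x_i^T\Xi_{12}v_i,\qquad g_i'=v_i^T\Xi_{22}v_i+(T_0-\bar T)_{ii}.
\]
The sum $\sum_i|v_i^T\Xi_{22}v_i|$ is at most the trace norm of $\Xi_{22}$. So $\sum_i|g_i'|\le2\xi\sqrt{2N}+2\eps^{11}=O(\eps^{11})$. Moreover $\E g_i^2=O(\pi_i^2/b^2+\pi_i|\Xi_{12}v_i|^2/b)$, and $g_i=0$ if $\pi_i=0$. Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ when $|g_i|>|g_i'|$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ otherwise. This gives
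\[
\E h(T,\bar T)\le\sum_{i:\pi_i>0}\frac{4\E g_i^2}{\lambda\pi_i}+2\sum_i|g_i'|=O\Big(\frac m{\lambda b}+\eps^{11}\Big)=O(\eps^{11}).
\]
By Markov's inequality, $h(T,\bar T)=O(\eps^{10})$ with probability at least $1-\eps$.

The $z_j$ are independent with mean zero, so $\|\E U\Xi U^T\|\le2b^{-1/2}+2\xi$. Thus $\ip Z{U\Xi U^T}$ has mean $O(\eps)$. It is bounded by $4$ in absolute value, so its mean conditioned on the preceding event is also $O(\eps)$. Some choice of signs therefore satisfies both
\[
h(T,\bar T)=O(\eps^{10})\qquad\text{and}\qquad\ip Z{U\Xi U^T}\ge-O(\eps).
\]

\emph{Step 4: restoring the diagonal.} Fix these signs. As $\lambda_1(T)\le\Lambda+2$, Lemma~\ref{lem:scale} gives $T'$ of rank at most $p-|J_0|$, with the diagonal of $\bar T$ and $\|T'-T\|=O(\eps^3)$. The matrix $A=\bar G_{J_0}+T'$ is positive semidefinite, has rank at most $p$, and has the diagonal of $\bar A$. It satisfies $\|A-\bar A-U\Xi U^T\|=O(\eps^3)$, so
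\[
\|A-\bar A-Z\|^2\le\|Z\|^2+\|A^*-\bar A\|^2+O(\eps).
\]
By \eqref{eq:eigs} and the support of $\beta$, we have $\sum\lambda_a(A)\beta_a\le\sum\alpha_a\beta_a+O(\eps^3t)$, and $\eps^3t=O(\eps)$. Apply Lemma~\ref{lem:noise} to $A,\Sigma,\beta$. Together with $\|\Sigma\|\le2\eps$ and \eqref{eq:budget}, it gives
\[
\|G-\bar G-Z\|^2\le(\|A-\bar A-Z\|+2\eps)^2+\sum_{a\le p}(2\lambda_a(A)\beta_a+\beta_a^2)\le\|Z\|^2+\|E\|^2+O(\eps).
\]

The algorithm finds $J$ from $\bar G$, and tries all templates in the list and all $2^{2mb}$ sign patterns. For each resulting $A$ it uses the $\beta$ that minimizes the last sum, namely $\beta_a=(\omega-\lambda_a(A))_+$ with $\omega$ chosen so that $\sum\beta_a=\tr\Sigma$. Every candidate has the required rank and diagonal, and the best one is returned.
\end{proof}

\subsection{Finding a Matrix to Round}

By Theorem~\ref{thm:bound} we may scale $D$ so that $\frac17\le\OPT_{p,q}\le\frac12$. Fix an optimal $G^*\in\cS$. Taking positive or negative parts is a contraction, so $\|G_\pm^*-B_\pm\|^2\le\frac12$.

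From now on $(G_+,G_-)$ ranges over pairs of positive semidefinite matrices in $\cS$, not necessarily orthogonal. If $p=0$ or $q=0$, the corresponding matrix is fixed at zero and ignored. We minimize
\[
F(G_+,G_-)=f(G_+-G_-)+2\ip{G_+}{G_-}\ge f(G_+-G_-).
\]
Note that $F(G_+^*,G_-^*)=\OPT_{p,q}$. By \eqref{eq:Q}, the quadratic part of $F$ is at least $\|G_+\|^2+\|G_-\|^2$. So if the pair $G^\circ$ minimizes $F$ on a closed convex set, every pair $G$ in that set satisfies
\begin{equation}\label{eq:strong}
F(G)\ge F(G^\circ)+\|G_+-G_+^\circ\|^2+\|G_--G_-^\circ\|^2 .
\end{equation}

\textbf{The search tree.} We describe the constraints for the positive sign. The negative sign has the same ones, with $q$ and $B_-$. Let $\Pi^B$ project onto $p$ top eigenvectors of $B_+$. By the Eckart--Young theorem, $\|(I-\Pi^B)B_+\|\le\|B_+-G_+^*\|\le1$. At the root we impose the convex constraints
\begin{equation}\label{eq:root}
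\|G_+-B_+\|^2+\pen_p(G_+)\le\rho,\qquad \ip{I-\Pi^B}{G_+}\le\theta .
\end{equation}
Here $\rho,\theta\in\eta\mathbb Z$ are guessed to exceed the values at $G_+^*$ by between $\eta$ and $2\eta$. We have $\rho\le1$, and $\theta\le2\sqrt n+1$ because $\|(I-\Pi^B)G_+^*\|\le2$. So there are $O(n/\eta^4)$ guesses for both signs together, and we try them all.

At each node we compute a feasible pair $\bar G$ that minimizes $F$ up to $\eta^2/16$. By \eqref{eq:strong} it is within distance $\eta/4$ of the exact minimizer. The \emph{tests} of $\bar G_+$ are the nonzero matrices among
\[
\bar G_+-B_+,\qquad \Pi_W-\Pi^B,\qquad u_au_{a'}^T+u_{a'}u_a^T\quad(a,a'\in M),
\]
scaled to norm one, together with their negatives. For each test $R$ we create a child with the additional constraint $\ip R{G_+-\bar G_+}\ge\eta/2$. We do the same for $\bar G_-$, and stop at depth $\lceil8/\eta^2\rceil+1$. The tree has $2^{\poly(1/\eps)}$ nodes.

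\textbf{Some node passes all tests.} Start at the correctly guessed root, and write $E_\pm=G_\pm^*-\bar G_\pm$. While some test has $\ip R{E_\pm}>\eta$, move to the corresponding child.

Along this path $G^*$ satisfies \eqref{eq:root} and all added constraints with slack at least $\eta/2$. The constraints are Lipschitz near $G^*$, with constants polynomial in $n$ and $\|B\|$, because a level never exceeds the trace. So the feasible set contains a ball around $(G_+^*+\delta C,G_-^*+\delta C)$, where $\delta$ and the radius are $\eta\,2^{-\poly}$. The ellipsoid method thus runs in polynomial time on this path. Elsewhere in the tree we abandon any computation that fails or exceeds its time bound.

Consecutive exact minimizers on the path are at distance at least $\eta/4$. By \eqref{eq:strong}, the minimum of $F$ rises by at least $\eta^2/16$ per step. It stays in $[0,\frac12]$, so within $8/\eta^2$ steps we reach a node where $|\ip R{E_\pm}|\le\eta$ for all tests. Applying \eqref{eq:strong} to $G^*$ at this node gives
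\begin{equation}\label{eq:pyth}
f(\bar G_+-\bar G_-)+\|E_+\|^2+\|E_-\|^2\le\OPT_{p,q}+\eta\le1 .
\end{equation}

\textbf{The hypotheses of Proposition~\ref{prop:round} hold there.} We check them for the positive sign. By \eqref{eq:root}, $\|\bar G_+-B_+\|\le1$, and the first test gives
\[
\pen_p(\bar G_+)\le\|G_+^*-B_+\|^2-\|\bar G_+-B_+\|^2+2\eta\le\|E_+\|^2+4\eta .
\]
This proves (a). The tests of the third kind give $|u_a^TE_+u_{a'}|\le\eta$ for $a,a'\in M$, and (b) follows from $|M|\le2N$.

For (c), suppose $\lambda_{p-m}\ge\eps^2/2$. Since $\|(I-\Pi^B)\bar G_+\|\le2$, we have $\sum_{a\le p-m}|(I-\Pi^B)u_a|^2\le16\eps^{-4}$. Hence $\ip{\Pi^B}{\Pi_W}\ge p-m-16\eps^{-4}$ and $\|\Pi_W-\Pi^B\|^2\le3m+32\eps^{-4}\le4m$. By \eqref{eq:root} and the second test,
\[
\ip{I-\Pi_W}{E_+}=\ip{I-\Pi^B}{E_+}-\ip{\Pi_W-\Pi^B}{E_+}\ge-2\eta-2\eta\sqrt m\ge-\xi .
\]

\textbf{Rounding both signs.} Let $Z=\frac12(\cD(\bar G_+-\bar G_-)-D)$. Apply Proposition~\ref{prop:round} to $\bar G_+$ and $Z$, obtaining $\bar G_++\Delta_+$. By \eqref{eq:pyth}, $\|\Delta_+-Z\|\le2$. Apply the proposition again to $\bar G_-$ and $\Delta_+-Z$, obtaining $\bar G_-+\Delta_-$. The difference $G$ of the two outputs lies in $\cM_{p,q}$. Both $\Delta_\pm$ have zero diagonal, so \eqref{eq:hollow} and \eqref{eq:pyth} give
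\[
f(G)=\|Z-\Delta_++\Delta_-\|^2\le\|Z\|^2+\|E_+\|^2+\|E_-\|^2+O(\eps)\le\OPT_{p,q}+O(\eps).
\]
Since $\OPT_{p,q}\ge\frac17$, this is a relative error $O(\eps)$. The algorithm rounds at every node and returns the best result. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We reduce from one-in-three 3SAT without negated literals, which is NP-complete \cite[problem LO4]{GJ}. For a formula on $s$ variables, use $n=2s+2\ge4$ coordinates $x_0,\dots,x_s,x_0',\dots,x_s'$. Let $Mx=0$ consist of the equations $x_i+x_i'=0$ for all $i$, and $x_0+x_i+x_j+x_l=0$ for each clause $\{i,j,l\}$. Every solution is orthogonal to $\one$. A solution in $\{\pm1\}^n$ exists exactly when the formula has a one-in-three assignment.

Let $\kappa=\|M\|^{-2}$ and $A=nC-\kappa CM^TMC$, so that $0\preceq A\preceq nI$. On $\cS$ define
\[
g(G)=\|A-G\|^2+\phi(\diag G-\one).
\]
Its quadratic part is $Q$, and its minimizer $B$ solves a rational linear system. For $D=\cD(B)$ we have $f=g-g(B)$ on $\cS$.

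Put $c=\|A\|^2-n^2$. For $x\perp\one$ we have $g(-xx^T)\ge c+n^2$ and
\[
g(xx^T)=c+\tfrac32(|x|^2-n)^2+2\kappa|Mx|^2+\tfrac n2\sum_i(x_i^2-1)^2,
\]
where the sum runs over all $n$ coordinates. For a yes-instance, the minimum over rank at most one is $c$. For a no-instance, let $y\in\{\pm1\}^n$ be a sign vector of $x$. Then $|x-y|^2\le\sum_i(x_i^2-1)^2$ and $|My|\ge1$, so
\[
g(xx^T)-c\ge2\kappa|Mx|^2+2|x-y|^2\ge\kappa|My|^2\ge\kappa .
\]
Thus $\OPT_1$ equals $c-g(B)$ in the first case and is at least $c-g(B)+\kappa$ in the second. Finally, $\OPT_1\le g(0)\le2n^3$. An approximation within $1+\kappa/(4n^3)$ distinguishes the two cases. \qed

\end{document}
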